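# Sharp Rates for the Self-convolved Bootstrap in M-regression under Complex Temporal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhou (2023) introduced the self-convolved bootstrap for inference on the cumulative regression function of a time-varying M-regression with non-stationary data. Their bound on its Kolmogorov error is at best of order $n^{-1/24}$, excludes a neighbourhood of the origin, and needs a bandwidth between $n^{-1/4}$ and $n^{-1/5}$. We show that the same procedure attains the rate $n^{-1/4}\log^2n$ on the whole line, and that in general no admissible bandwidth gives a rate faster than $n^{-1/4}$. The theory covers quantile regression, non-differentiable coefficient curves and, under light tails, windows of polylogarithmic length. We also lower the bandwidth threshold in the functional central limit theorem from $n^{-1/4}$ to $n^{-1/2}$, up to logarithms, and show that this exponent is sharp.

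*Keywords:* Bahadur representation, cumulative regression function, Gaussian comparison, lower bound, nonstationary time series, quantile regression.

## 1 Introduction

Economic and climate series seldom keep the same dynamics over a long record, and the relations among them also drift. A standard model for such data is
$$y_i=x_i^\top\beta(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$
where the covariates $x_i\in\mathbb R^p$ and the errors $e_i$ are non-stationary and may depend on each other. The curve $\beta$ is identified by $\mathbb E\,x_i\psi(e_i)=0$, where $\psi$ is the left derivative of a convex loss $\rho$. Least squares, quantile, expectile and Huber regression are special cases.

Wu and Zhou (2017) built confidence bands for $\beta$ in the quantile case. The cumulative regression function (CRF) $\Lambda(t)=\int_0^t\beta(u)\,du$ can be estimated at the faster rate $\sqrt n$. Mies (2023) developed inference for such integrated parameters when they are smooth functions of moments. Liu and Zhou (2023), hereafter LZ, treated general M-regression. Building on the multiplier bootstrap of Zhou (2013), they multiply second differences of local estimates by independent normal variables, which avoids both residuals and density estimation.

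For $\beta\in\mathcal C^2$ and a bandwidth $n^{-1/4}\log^2n\ll c_n\ll n^{-1/5}$, the main theorem of LZ bounds the Kolmogorov error of this bootstrap by $(\sqrt{c_n}+nc_n^5)^{1/3}$, up to logarithms. For $\beta$ of Hölder order $\alpha\in(0,2]$ and a much wider range of bandwidths, we obtain
$$\sqrt{c_n}+\frac{\log^4n}{\sqrt{nc_n}}+nc_n^{1+2\alpha}.\tag{2}$$
An example with $\alpha=2$ shows that all three terms are needed, apart from the logarithm. Two results lie behind (2).

The first concerns the Bahadur remainder. With $m$ observations in a window, the remainder of a quantile estimate has size $m^{-3/4}$. Its mean is known to be of order $1/m$, up to logarithms. Volgushev, Chao and Cheng (2019) showed this for independent data and Galvao, Gu and Volgushev (2020) for stationary mixing data; see also Chiang and Wu (2026). We adopt their idea of bounding moments of the remainder. We carry it over to general convex losses and non-stationary data, and we also bound the covariance of the remainder with the linear term by nearly $m^{-3/2}$. The bootstrap depends on this second bound.

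The second is a Gaussian comparison that is linear in the covariance error $\Delta$. The general bound of Chernozhukov et al. (2022) has order $\sqrt\Delta$. The nearly linear bound of Fang et al. (2023) requires correlations bounded away from one, as does the work in arXiv:2612.39623. This fails for partial sums. Lopes and Masini (2026) allow general covariances but use a different measure of discrepancy. We run each coordinate on its own clock, which removes the covariance error from all highly correlated pairs. The remaining pairs are handled by the geometric argument of Nazarov (2003), as extended to faces of codimension two by Fang et al. (2023).

Section 2 describes the model and gives the limit theorem for the CRF. Section 3 contains the upper and lower bounds for the bootstrap, and Section 4 applies them to testing. Assumptions and auxiliary results are collected in Section 5. All proofs follow in the supplementary material.

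## 2 Preliminary

We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_\infty$ for the largest absolute entry, $\|\cdot\|_q$ for the $\mathcal L^q$ norm, and $\Rightarrow$ for weak convergence. The constant $C$ does not depend on $n$ and may change from line to line.

### 2.1 Non-stationary time series models

Let $\mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$ with i.i.d. random elements $\varepsilon_i$. We use the piecewise locally stationary model
$$x_i=H(t_i,\mathcal F_i),\qquad e_i=G(t_i,\mathcal F_i).$$
The filters may jump at fixed unknown points $0=w_0<\dots<w_{r+1}=1$. We call the intervals $(w_j,w_{j+1}]$ *pieces*. Put
$$g(t,v,\mathcal F_i)=H(t,\mathcal F_i)\,\psi\big(G(t,\mathcal F_i)-H(t,\mathcal F_i)^\top v\big),\qquad W(t,\mathcal F_i)=g(t,0,\mathcal F_i),$$
and $h(t,v)=\mathbb Eg(t,v,\mathcal F_0)$. Define
$$\Sigma(t)=-\partial_vh(t,0),\qquad \Psi(t)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(W(t,\mathcal F_0),W(t,\mathcal F_k)\big),\qquad \Upsilon=\Sigma^{-1}\Psi\Sigma^{-1}.$$

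### 2.2 Aggregated local estimation of the CRF

Let $K$ be a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$, and let $\mu_2=\int u^2K(u)\,du$. Let $\hat\beta_b(t)$ be the first component of any minimizer over $(\beta_0,\beta_1)\in\mathbb R^p\times\mathbb R^p$ of
$$\sum_{i=1}^n\rho\big(y_i-x_i^\top\beta_0-x_i^\top\beta_1(t_i-t)\big)K\big((t_i-t)/b\big).$$
The jackknife estimate is $\check\beta_b=2\hat\beta_{b/\sqrt2}-\hat\beta_b$, with associated kernel $K^*(u)=2\sqrt2K(\sqrt2u)-K(u)$. As in LZ, $\check\Lambda$ is the linear interpolation of $\check\Lambda(t_j)=n^{-1}\sum_{i\le j}\check\beta_{b_n}(t_i)$.

Fix an $s\times p$ matrix $\mathbf C$ of rank $s$, and write $\Lambda_{\mathbf C}=\mathbf C\Lambda$ and $\check\Lambda_{\mathbf C}=\mathbf C\check\Lambda$. Let $U$ be the continuous centered Gaussian process with independent increments and covariance matrix $V(t)=\int_0^t\mathbf C\Upsilon(u)\mathbf C^\top du$.

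**Theorem 1.** *Suppose (B1)–(B6) of Section 5 hold, $nb_n^2/\log^8n\to\infty$, and $n(b_n^{4\alpha}+b_n^{2+2\alpha})\to0$. Then $\sqrt n(\check\Lambda_{\mathbf C}-\Lambda_{\mathbf C})\Rightarrow U$ in the uniform norm on $[0,1]$.*

Such bandwidths exist for every $\alpha>1/2$. LZ require $\beta\in\mathcal C^2$ and $nb_n^4/\log^8n\to\infty$. For $\alpha=2$ our upper restriction is $nb_n^6\to0$, which is also needed for the remainder in their Corollary 1 to vanish.

## 3 The Self-convolved Bootstrap

Let $\tilde K(u)=K^*(u-1)+K^*(u+1)-2K^*(u)$, $\mu=\int\tilde K^2$, $i_0=\lceil2nc_n\rceil$ and $\mathcal I=\{i_0,\dots,n-i_0\}$. Let $N_i$ be i.i.d. standard normal variables independent of the data. The bootstrap of LZ is, for $i,j\in\mathcal I$,
$$\Phi_j=\frac1{\sqrt n}\sum_{i=i_0}^jD_iN_i,\qquad D_i=\sqrt{\frac{nc_n}{\mu}}\,\mathbf C\big\{\check\beta_{c_n}(t_i+c_n)+\check\beta_{c_n}(t_i-c_n)-2\check\beta_{c_n}(t_i)\big\}.$$
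Let $F_n$ be the distribution function of $\max_{j\in\mathcal I}|U(t_j)|_\infty$, and let $\hat F_n$ be that of $\max_{j\in\mathcal I}|\Phi_j|_\infty$ given the data. Let $F$ be that of $\sup_{[0,1]}|U|_\infty$. Set
$$\Delta=\max_{j\in\mathcal I}\Big|\frac1n\sum_{i=i_0}^jD_iD_i^\top-V(t_j)\Big|_\infty,\qquad \mathcal K_n=\sup_{x\in\mathbb R}|\hat F_n(x)-F_n(x)|.$$
These are the two quantities in Theorem 2 of LZ, except that $x$ is now unrestricted.

**Theorem 2.** *(i) Suppose the eigenvalues of $\Upsilon$ are bounded away from $0$ and $\infty$, and $1/n\le c_n\le1/8$. Then, for every sample,*
$$\mathcal K_n\le C\Big\{\Delta+c_n+\big(1+\max_i|D_i|\big)\sqrt{\log n/n}\Big\}.$$

*(ii) Suppose (B1)–(B6) hold, $nc_n/(n^{1/q}\log^8n)\to\infty$, and $nc_n^{1+2\alpha}\to0$. Then*
$$\Delta+\mathcal K_n=O_{\mathbb P}\Big(\sqrt{c_n}+\frac{\log^4n}{\sqrt{nc_n}}+nc_n^{1+2\alpha}\Big).$$
*In particular, $\mathcal K_n=O_{\mathbb P}(n^{-1/4}\log^2n)$ if $\alpha>3/4$ and $c_n\asymp n^{-1/2}\log^4n$. Both parts remain true with $F$ in place of $F_n$.*

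Here $q\in[4,\infty]$ is the number of moments of $\psi(e_i)$. It is infinite for the quantile and Huber losses.

**Remark 1.** Part (i) improves the theorem of LZ under exactly their hypotheses. They prove $\Delta=O_{\mathbb P}(\sqrt{c_n}+nc_n^5)$, and Lemma 3 of their supplement gives $\max_i|D_i|=O_{\mathbb P}(\log^4n)$. Hence $\mathcal K_n=O_{\mathbb P}(\sqrt{c_n}+nc_n^5)$, with no cube root, logarithm or restriction on $x$.

For the lower bounds we use the Huber location model
$$y_i=t_i^2+e_i,\qquad \psi(u)=\max\{-1,\min(u,1)\},\qquad p=1,\quad x_i=\mathbf C=1.\tag{3}$$
The $e_i$ are i.i.d. with density $1/3$ on $[-1,0]$ and $4/3$ on $(0,1/2]$. This model satisfies (B1)–(B6) with $\alpha=2$ and $q=\infty$.

**Theorem 3.** *In model (3), the following hold for every kernel $K$ as in Section 2.2.*

*(i) If $nc_n/\log^8n\to\infty$ and $nc_n^5\to0$, then for some $\kappa>0$,*
$$\liminf_{n\to\infty}\mathbb P\Big\{\mathcal K_n\ge\kappa\Big(\sqrt{c_n}+\frac1{\sqrt{nc_n}}+nc_n^5\Big)\Big\}>0.$$
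*Thus no such bandwidth gives $\mathcal K_n=o_{\mathbb P}(n^{-1/4})$.*

*(ii) If $nb_n/\log^8n\to\infty$ and $nb_n^2=O(1)$, the conclusion of Theorem 1 is false.*

**Remark 2.** Theorem 3 concerns this procedure over the model class. It does not exclude faster rates for particular losses or other procedures, and we do not claim that the logarithms are necessary. As in LZ, $\mathcal K_n$ compares the bootstrap with the Gaussian limit of the statistic.

## 4 Applications to Hypothesis Testing

For $\gamma\in(0,1)$, let $\hat q$ be the $(1-\gamma)$-quantile of $\hat F_n$, and put
$$\mathcal B_n=\Big\{\phi:\sqrt n\sup_t|\check\Lambda_{\mathbf C}(t)-\phi(t)|_\infty\le\hat q\Big\}.$$
Reject $H_0:\Lambda_{\mathbf C}\in\mathcal N_0$ when $\mathcal B_n\cap\mathcal N_0=\emptyset$. A singleton $\mathcal N_0$ corresponds to the Exact Function Test of LZ, and a shape class to their Qualitative Test.

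**Proposition 1.** *Under the conditions of Theorems 1 and 2(ii), $\mathbb P(\Lambda_{\mathbf C}\in\mathcal B_n)\to1-\gamma$. The test has asymptotic level at most $\gamma$, with equality for a singleton. Its power tends to one along null classes whose uniform distance from $\Lambda_{\mathbf C}$ is of larger order than $n^{-1/2}$.*

For every $\alpha>1/2$, a single bandwidth with $n^{-1/2}\log^4n\ll b_n=c_n\ll n^{-1/(1+2\alpha)}$ satisfies both sets of conditions.

## 5 Assumptions and Auxiliary Theoretical Results

### 5.1 Model Assumptions

Let $\mathcal F_0^{[k]}$ be $\mathcal F_0$ with all $\varepsilon_j$, $j\le-k$, replaced by independent copies. We assume that there are $M<\infty$, $v_0>0$ and $\chi\in(0,1)$ such that the following hold for all $t\in(0,1]$, $|v|\le v_0$ and $k\ge0$.

**(B1)** $|\psi(u)-\psi(u')|\le M(1+|u-u'|)$, $\mathbb E\exp(|H(t,\mathcal F_0)|/M)\le M$ and $\|W(t,\mathcal F_0)\|_4\le M$. For some $q\in[4,\infty]$, $\|\psi(G(t,\mathcal F_0))\|_q\le M$. By convention, $q=\infty$ requires only $\mathbb E\exp(|\psi(G(t,\mathcal F_0))|/M)\le M$.

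**(B2)** $h(t,0)=0$, $h(t,\cdot)$ is continuously differentiable, and $|\partial_vh(t,v)+\Sigma(t)|\le M|v|$. The symmetric matrix $\Sigma(t)$ has eigenvalues in $[1/M,M]$ and is Lipschitz on each piece.

**(B3)** $\|W(t,\mathcal F_0)-W(t,\mathcal F_0^{[k]})\|_4\le M\chi^k$ and $\|g(t,v,\mathcal F_0)-g(t,v,\mathcal F_0^{[k]})\|_1\le M\chi^k$.

**(B4)** $\|W(t,\mathcal F_0)-W(t',\mathcal F_0)\|_2\le M|t-t'|^{1/4}$ for $t,t'$ in the same piece, and $\Psi(t)\succeq I/M$.

**(B5)** $\beta$ is Hölder of order $\alpha\in(0,2]$. For $\alpha>1$ this means that $\beta'$ is Hölder of order $\alpha-1$.

**(B6)** Either $q=\infty$ or $\psi$ is Lipschitz.

With $q=4$, (B1) collects the growth and moment conditions of LZ. Condition (B2) is a uniform version of the expansion in their (A4), imposed only on the unconditional mean. The first half of (B3) is equivalent to geometric decay of the dependence measure of Wu (2005), as in their (A5). Conditions (B4) and (B5) are weaker than their counterparts.

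The second half of (B3) is not assumed by LZ, so the two lists are not nested. It replaces their conditions on $2p+1$ derivatives of conditional expectations. It follows from geometric $\mathcal L^2$ dependence of $H$ and $G$ when $\psi$ is Lipschitz, and also for the quantile loss when $G$ has a bounded density given $H$. Condition (B6) holds for the quantile, least squares, expectile and Huber losses. Remark 3 explains what remains without it.

### 5.2 Uniform Bahadur Representation

Call a bandwidth $b\to0$ *admissible* if $nb/(n^{1/q}\log^8n)\to\infty$. Write
$$m=nb,\qquad\eta=\frac{\log^4n}{m},\qquad a=m^{-1/2}+b^\alpha,$$
so that $1/n\le\eta\le m^{-1/2}$ for large $n$. Call $t$ *regular* if $[t-b,t+b]$ contains none of $w_0,\dots,w_{r+1}$.

Let $\ell\asymp\log n$ be the least integer with $\chi^\ell\le n^{-5p-10}$. Form $\mathcal F_i^\circ$ from $\mathcal F_i$ by replacing all $\varepsilon_j$, $j\le i-\ell$, with independent copies, drawn afresh for each $i$. The sequence $(\mathcal F_i^\circ)$ is $\ell$-dependent and has the same marginals as $(\mathcal F_i)$. Put $W_i=W(t_i,\mathcal F_i^\circ)$ and $X_i=\Sigma(t_i)^{-1}W_i$.

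For a given $t$, set
$$u_i=(t_i-t)/b,\qquad k_i=K(u_i),\qquad d_i=\beta(t_i)-\beta(t)-\dot\beta(t)(t_i-t),$$
where $\dot\beta=\beta'$ if $\alpha>1$ and $\dot\beta=0$ otherwise. Define
$$Y_b(t)=\frac1m\sum_ik_iX_i,\qquad B_b(t)=\frac1m\sum_ik_id_i=O(b^\alpha).$$

**Proposition 2.** *Assume (B1)–(B5) and let $b$ be admissible. There are random vectors $R_b(t)$, depending only on $\{\mathcal F_i^\circ:|t_i-t|\le b\}$, with the following properties.*

*For any set $\mathcal T_n\subset[0,1]$ of at most $3n$ points, with probability tending to one,*
$$\max_{t\in\mathcal T_n}\big|\hat\beta_b(t)-\beta(t)-Y_b(t)-B_b(t)-R_b(t)\big|\le C\eta.\tag{4}$$
*For all $t$ we have $\|R_b(t)\|_4\le Ca$, and for regular $t$,*
$$\|R_b(t)\|_2\le C(\sqrt{\eta a}+a^2+ba).\tag{5}$$
*Let $Y=m^{-1}\sum_iP_iW_i$, where the matrices $P_i$ are deterministic and bounded and $O(m)$ of them are nonzero. If (B6) also holds, then for regular $t$,*
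$$|\mathbb ER_b(t)|\le C(\eta+a^2+b^{1+\alpha}),\qquad|\mathbb ER_b(t)Y^\top|\le C(\eta a+a^3+b/m).\tag{6}$$

### 5.3 Gaussian Comparison

**Proposition 3.** *Let $U$ and $\hat U$ be continuous centered $\mathbb R^s$-valued Gaussian processes on $[0,1]$ that start at zero and have independent increments. Let $V(t)$ and $\hat V(t)$ be their covariance matrices. Suppose $V$ is absolutely continuous with $\lambda I\preceq V'\preceq\bar\lambda I$ and $\lambda>0$. Then*
$$\sup_x\Big|\mathbb P\big(\sup_t|\hat U(t)|_\infty\le x\big)-\mathbb P\big(\sup_t|U(t)|_\infty\le x\big)\Big|\le C(s,\lambda,\bar\lambda)\sup_t|\hat V(t)-V(t)|_\infty.$$

No non-degeneracy is required of $\hat U$. This matters because each bootstrap increment has a covariance matrix of rank at most one.

# Supplementary Material

## A Outline of Proofs

Convexity and (B2) make the local score strongly monotone at all scales above $\eta$. Under light tails, deleting the $O(\ell)$ observations nearest to index $i$ then moves the estimate by only $O(\eta)$. The deletion also makes the estimate independent of observation $i$. This leads to (6).

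The first bound in (6) gives Theorem 1. The second gives the bound on $\Delta$, and Proposition 3 transfers it to $\mathcal K_n$. Theorem 3 follows from an explicit second-order expansion in model (3).

## B Proofs

Throughout, $n$ is large. We use three standard inequalities. First, for deterministic matrices $P_i$,
$$\Big\|\sum_iP_iW_i\Big\|_4\le C\Big(\sum_i|P_i|^2\Big)^{1/2},\qquad|\operatorname{Cov}(W_i,W_j)|\le C\chi^{|i-j|}.\tag{7}$$
Indeed, (B3) gives $\|\mathbb E(W(t_i,\mathcal F_i)\mid\mathcal F_{i-k})\|_4\le M\chi^k$. Martingale projections and Burkholder's inequality then give (7) for $W(t_i,\mathcal F_i)$. The bounds pass to the $W_i$, which are $\ell$-dependent and within $M\chi^\ell$ of these variables in $\mathcal L^4$.

Second, let $\zeta_1,\dots,\zeta_n$ be centered and $O(m)$-dependent. Split them into $O(m)$ residue classes of independent terms. Doob's and Burkholder's inequalities give
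$$\Big\|\max_j\Big|\sum_{i\le j}\zeta_i\Big|\Big\|_k\le C\sqrt{nm}\,\max_i\|\zeta_i\|_k,\qquad k=2,4.\tag{8}$$

Third, let $\zeta_i$ be a function of $\mathcal F_i^\circ$ with $|\zeta_i|\le\tau$ and $\|\zeta_i\|_2\le\sigma$, where $i$ ranges over $O(m)$ consecutive indices. Apply Bernstein's inequality to the residue classes modulo $\ell$. For any fixed $D$, with probability at least $1-n^{-D}$,
$$\Big|\frac1m\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|\le C_D\Big(\frac{\sigma\log n}{\sqrt m}+\frac{\tau\log^2n}{m}\Big).\tag{9}$$

Until the end of the proof of Proposition 2, $(x_i,e_i)$ denotes the version computed from $\mathcal F_i^\circ$. Put
$$f_i(v)=\rho(e_i-x_i^\top v)-\rho(e_i),\qquad g_i(v)=x_i\psi(e_i-x_i^\top v),\qquad \xi_i(v)=g_i(v)-W_i-h(t_i,v),$$
and $\Xi_i=1+|x_i|^2$. Then $-g_i(v)$ belongs to the subdifferential $\partial f_i(v)$. Also $\mathbb E\xi_i(v)=0$ and $\xi_i(0)=0$.

**Lemma 1.** *For $|v|\le v_0/2$ and $0<\delta\le v_0/(4\sqrt p)$, there is a measurable function $\Omega_i(v,\delta)$ of $(v,\mathcal F_i^\circ)$ with $0\le\Omega_i\le C\Xi_i$ and $\mathbb E\Omega_i(v,\delta)\le C\delta$, such that*
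$$|\zeta+g_i(v)|\le\Omega_i(v,\delta)\quad\text{whenever }\zeta\in\partial f_i(v')\text{ and }|v'-v|\le\delta.$$
*Consequently, for $|v|,|v'|\le v_0/2$,*
$$|\xi_i(v)|\le C\Xi_i,\qquad\mathbb E|\xi_i(v)-\xi_i(v')|\le C|v-v'|.\tag{10}$$

*Proof.* The function $\phi(z)=f_i(v+z)-f_i(v)+g_i(v)^\top z$ is convex and nonnegative. Its subgradients on $|z|\le\delta$ therefore have norm at most $\delta^{-1}\max_{|z|\le2\delta}\phi(z)$.

Let $z_j$ be $2\sqrt p\,\delta$ times the $j$th unit vector. The ball $|z|\le2\delta$ lies in the convex hull of the points $\pm z_j$. By convexity,
$$\phi(z_j)+\phi(-z_j)\le z_j^\top\{g_i(v-z_j)-g_i(v+z_j)\}.$$
Take $\Omega_i=\delta^{-1}\sum_jz_j^\top\{g_i(v-z_j)-g_i(v+z_j)\}$. It is at most $C\Xi_i$ by (B1), and its mean is at most $C\delta$ by (B2).

The first bound in (10) follows from (B1). The second follows from $\Omega_i$ when $|v-v'|\le v_0/(4\sqrt p)$, and from the first bound otherwise. ∎

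Fix $t\in[0,1]$. Sums below run over $1\le i\le n$ with $|u_i|\le1$, and all bounds are uniform in $t$. Let $A_i=(I_p,u_iI_p)$. For $\theta\in\mathbb R^{2p}$ define
$$L(\theta)=\frac1m\sum k_if_i(A_i\theta-d_i),\qquad S(\theta)=\frac1m\sum k_iA_i^\top g_i(A_i\theta-d_i)=Z+\bar S(\theta)+\nu(\theta),$$
where
$$Z=\frac1m\sum k_iA_i^\top W_i,\qquad\bar S=\mathbb ES,\qquad\nu(\theta)=\frac1m\sum k_iA_i^\top\xi_i(A_i\theta-d_i).$$
Put $J=m^{-1}\sum k_iA_i^\top\Sigma(t_i)A_i$ and $\bar d=m^{-1}\sum k_iA_i^\top\Sigma(t_i)d_i$. At least half of the window lies in $[0,1]$, so $J\succeq3\lambda I$ for some fixed $\lambda>0$. By (B2), for $|\theta|\le v_0/4$,
$$\partial_\theta\bar S=-J+O(|\theta|+b^\alpha),\qquad\bar S(\theta)=-J\theta+\bar d+O(|\theta|^2+b^{2\alpha}).\tag{11}$$
Fix $\epsilon\le v_0/4$ so small that $|\partial_\theta\bar S+J|\le\lambda$ on $\Theta=\{|\theta|\le\epsilon\}$. Let $\tilde\theta$ be the minimizer of $L$ on $\Theta$ that has least norm.

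**Lemma 2.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le n^{-20}$ on which the following hold. We have $\max_i|x_i|\le C\log n$, and $\max_i|W_i|\le C\log^2n$ if $q=\infty$. For all $\theta,\theta'\in\Theta$ and $\zeta\in\partial L(\theta)$,*
$$|\nu(\theta)-\nu(\theta')|\le C\big(\sqrt{\eta|\theta-\theta'|}+\eta\big),\quad|\nu(0)|\le C\big(\sqrt{\eta b^\alpha}+\eta\big),\quad|\zeta+S(\theta)|\le C\eta,\tag{12}$$
$$\zeta^\top(\theta-\tilde\theta)\ge\lambda|\theta-\tilde\theta|^2-C\eta|\theta-\tilde\theta|.\tag{13}$$

*Proof.* The bounds on the maxima follow from (B1).

Suppose $|\zeta_i|\le C\Xi_i$ and $\mathbb E|\zeta_i|\le C\delta$. Truncation on $|x_i|\le C\log n$ changes the means by at most $1/n$. It allows $\tau=C\log^2n$ and $\sigma^2=C\delta\log^2n$ in (9), whose right side becomes $C(\sqrt{\eta\delta}+\eta)$. By (10) and a union bound, the first two claims of (12) hold on a $1/n$-net of $\Theta$ that contains $0$.

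In the same way, $m^{-1}\sum\Omega_i(A_i\theta-d_i,2/n)\le C\eta$ at each net point $\theta$. By Lemma 1 and the sum rule for subdifferentials, every subgradient of $L$ at a point within $1/n$ of $\theta$ is within $C\eta$ of $-S(\theta)$. Since $-S$ is itself a subgradient and $\bar S$ is Lipschitz, (12) holds on all of $\Theta$.

By optimality, some $\tilde\zeta\in\partial L(\tilde\theta)$ satisfies $\tilde\zeta^\top(\theta-\tilde\theta)\ge0$ on $\Theta$. With $\delta=|\theta-\tilde\theta|$, (12) gives
$$\zeta^\top(\theta-\tilde\theta)\ge(\zeta-\tilde\zeta)^\top(\theta-\tilde\theta)\ge2\lambda\delta^2-C\delta(\sqrt{\eta\delta}+\eta).$$
Young's inequality yields (13). ∎

### Proof of Proposition 2

Every variable integrated below is controlled by $|\tilde\theta|\le\epsilon$, the $\Xi_i$, and linear forms in the $W_i$. By Hölder's inequality, $\mathcal E^c$ contributes $O(n^{-3})$ to each norm or expectation that we estimate. We omit these contributions.

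*Step 1: expansion.* Taking $\theta=0$ and $\zeta=-S(0)$ in (13) gives, on $\mathcal E$,
$$|\tilde\theta|\le C(|Z|+a).\tag{14}$$
By (7), $\|Z\|_4\le Cm^{-1/2}$, so $\|\tilde\theta\|_4\le Ca$. Let $\tilde R=\tilde\theta-J^{-1}(Z+\bar d)$. We claim that on $\mathcal E$,
$$|J\tilde R-\nu(\tilde\theta)|\le C(|Z|^2+a^2+\eta).\tag{15}$$
If $|\tilde\theta|<\epsilon$, then $0\in\partial L(\tilde\theta)$. Hence $|S(\tilde\theta)|\le C\eta$, and (15) follows from (11) and (14). If $|\tilde\theta|=\epsilon$, then (14) bounds $|Z|$ away from zero, and the left side of (15) is at most $C+|Z|\le C'|Z|^2$.

Combining (12), (14) and (15), we obtain $\|\tilde R\|_2\le C(\sqrt{\eta a}+a^2)$.

*Step 2: deleting a block.* Assume (B6) and fix $i$. Define $L^{(i)}$ and $\tilde\theta^{(i)}$ by omitting all terms with $|j-i|<\ell$. They are measurable with respect to $\mathcal G_i=\sigma(\mathcal F_j^\circ:|j-i|\ge\ell)$, which is independent of $\mathcal F_i^\circ$. Let $T_i=\sum_{|j-i|<\ell}|W_j|$.

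Some $\zeta^{(i)}\in\partial L^{(i)}(\tilde\theta^{(i)})$ satisfies $\zeta^{(i)\top}(\tilde\theta^{(i)}-\tilde\theta)\le0$. Adding subgradients of the omitted terms turns it into an element of $\partial L(\tilde\theta^{(i)})$. On $\mathcal E$, the added terms have total norm at most $C(T_i+\ell\log^2n)/m$. So (13) gives
$$|\tilde\theta^{(i)}-\tilde\theta|\le C(\eta+T_i/m).\tag{16}$$

Write $v_i=A_i\tilde\theta-d_i$ and $v_i'=A_i\tilde\theta^{(i)}-d_i$. We claim that for every $\mathcal G_i$-measurable $Y'$,
$$\mathbb E\big[|\xi_i(v_i)-\xi_i(v_i')|\,|Y'|\,1_{\mathcal E}\big]\le C\eta\|Y'\|_2,\qquad\frac1m\mathbb E\big[|\xi_i(v_i)|\,T_i\,1_{\mathcal E}\big]\le C\eta a.\tag{17}$$

If $\psi$ is Lipschitz, then $|\xi_i(v)-\xi_i(v')|\le C\Xi_i|v-v'|$. Both claims follow from Hölder's inequality, (16), $\|T_i\|_4\le C\ell$ and $\|v_i\|_4\le Ca$.

If $q=\infty$, then $T_i/m\le C\eta$ on $\mathcal E$. On that event,
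$$|\xi_i(v_i)-\xi_i(v_i')|\le\Omega_i(v_i',C\eta)+C\eta.$$
The right side has conditional mean at most $C\eta$ given $\mathcal G_i$, which proves the first claim. Also $\mathbb E|\xi_i(v_i')|\le C\mathbb E|v_i'|\le Ca$ by (10) and (16). Together with the first claim for $Y'=1$, this proves the second.

Now $\mathbb E(\xi_i(v_i')\mid\mathcal G_i)=0$, so (17) gives $|\mathbb E\xi_i(v_i)|\le C\eta$. Next split $Y=Y'+Y''$, where $Y''$ contains the terms with $|j-i|<\ell$. Then $\|Y'\|_2\le Cm^{-1/2}$ and $|Y''|\le CT_i/m$. Therefore
$$\mathbb E\,\xi_i(v_i)Y^\top=\mathbb E\{\xi_i(v_i)-\xi_i(v_i')\}Y'^\top+\mathbb E\,\xi_i(v_i)Y''^\top=O(\eta a).$$
Averaging over $i$ and using (15), we obtain
$$|\mathbb E\tilde R|\le C(\eta+a^2),\qquad|\mathbb E\tilde RY^\top|\le C(\eta a+a^3).$$

*Step 3: definition of the remainder.* Let $[\cdot]_1$ denote the first $p$ rows, and put $R_b(t)=[\tilde\theta]_1-Y_b(t)-B_b(t)$. Then $\|R_b(t)\|_4\le Ca$.

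For regular $t$, $J=\operatorname{diag}(\Sigma(t),\mu_2\Sigma(t))+O(b+1/m)$. Hence
$$R_b(t)=[\tilde R]_1+\frac1m\sum k_iE_i\{W_i+\Sigma(t_i)d_i\},\qquad E_i=[J^{-1}A_i^\top]_1-\Sigma(t_i)^{-1}=O(b+1/m).$$
The $E_i$ are deterministic, so (5) and (6) follow from Steps 1 and 2 and (7).

*Step 4: the observed data.* By (B1), $\max_i|W_i|=O_{\mathbb P}(n^{1/q}\log^2n)$. Truncate the $W_i$ at $\tau=n^{1/q}\log^3n$, which changes their means by $O(\tau^{-3})$. Then (9) and admissibility give $\max_{t\in\mathcal T_n}|Z|=o_{\mathbb P}(1)$. So, with probability tending to one, $\mathcal E$ holds and $|\tilde\theta|\le\epsilon/2$ at every $t\in\mathcal T_n$.

Integrating (13) along a segment gives
$$L(\theta)-L(\tilde\theta)\ge\tfrac\lambda2|\theta-\tilde\theta|^2-C\eta|\theta-\tilde\theta|.$$
For a large constant $C_1$, this is at least $\eta^2\ge n^{-2}$ on the sphere $|\theta-\tilde\theta|=C_1\eta$.

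Let $f_i^{\rm obs}$ and $L^{\rm obs}$ be computed from the observed data. Since $f_i(v)=-\int_0^1v^\top g_i(zv)\,dz$, (B3) gives $\mathbb E|f_i^{\rm obs}(v)-f_i(v)|\le C\chi^\ell$. With probability tending to one, all these functions are $n$-Lipschitz on $|v|\le v_0$. Markov's inequality on an $n^{-5}$-net then shows that, with probability tending to one, $\sup_t\sup_\Theta|L^{\rm obs}-L|\le Cn^{-4}$.

Thus $L^{\rm obs}(\theta)>L^{\rm obs}(\tilde\theta)$ on the sphere. By convexity, every global minimizer $\hat\theta$ of $L^{\rm obs}$ satisfies $|\hat\theta-\tilde\theta|\le C_1\eta$. Up to scaling and an additive constant, $L^{\rm obs}$ is the local linear criterion in the variable $\theta=(\beta_0-\beta(t),\,b(\beta_1-\dot\beta(t)))$. This proves (4). ∎

**Lemma 3.** *The matrices $\Upsilon_k=\sum_{l=1}^n\operatorname{Cov}(X_k,X_l)$ are bounded, and*
$$\max_j\Big|\frac1n\sum_{k\le j}\Upsilon_k-\int_0^{t_j}\Upsilon(u)\,du\Big|\le Cn^{-1/4}\log^{5/4}n.$$
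*Moreover, with $\mathcal S_j=\sum_{k\le j}X_k$, the linear interpolation of $n^{-1/2}\mathbf C\mathcal S_j$ converges weakly to $U$.*

*Proof.* Boundedness follows from (7). For all but $O(\ell)$ indices $k$, the interval $[t_{k-\ell},t_{k+\ell}]$ lies in one piece. For such $k$, for $|l-k|\le\ell$ and for $u\in[t_{k-1},t_k]$, conditions (B2)–(B4) give
$$\|X_l-\Sigma(u)^{-1}W(u,\mathcal F_l)\|_2\le C(\ell/n)^{1/4}.$$
Lags beyond $\ell$ contribute $O(\chi^\ell)$. Hence $|\Upsilon_k-\Upsilon(u)|\le C\ell(\ell/n)^{1/4}$, which proves the first claim.

Tightness follows from (7) and Kolmogorov's criterion. For the finite-dimensional laws, take blocks of length $\lfloor\sqrt n\rfloor$ separated by gaps of length $\ell$. The blocks are independent. By (7), the gaps are negligible and the blocks satisfy Lyapunov's condition. The covariances converge by the first claim and (7). ∎

### Proof of Theorem 1

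The conditions make $b=b_n$ admissible and force $\alpha>1/2$. Interpolation errors and Riemann-sum errors of order $n^{-\min(\alpha,1)}+1/m$ are therefore $o(n^{-1/2})$, and so is $\eta$. Let $Y^*,B^*,R^*$ be the jackknife combinations of the terms in (4). It suffices to study their partial sums divided by $\sqrt n$.

*Linear term.* Set $X_k=0$ outside $1\le k\le n$. Then
$$\sum_{i\le j}Y^*(t_i)=\frac1m\sum_{|l|\le m}K^*(l/m)(\mathcal S_{j+l}-\mathcal S_l).$$
The weights sum to $1+O(1/m)$ and have bounded absolute sum. Since $m/n\to0$, Lemma 3 shows that $n^{-1/2}\mathbf C\sum_{i\le j}Y^*(t_i)=n^{-1/2}\mathbf C\mathcal S_j+o_{\mathbb P}(1)$ uniformly in $j$.

*Irregular points.* There are $O(m)$ of them. Their terms $B^*+R^*$ contribute $O_{\mathbb P}(ma/\sqrt n)=O_{\mathbb P}(\sqrt b+\sqrt n\,b^{1+\alpha})=o_{\mathbb P}(1)$.

*Bias at regular points.* These points form at most $r+1$ runs. For $i_1\le i_2$ in one run,
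$$\frac1n\sum_{i=i_1}^{i_2}B^*(t_i)=\Big[\int K^*(u)\Lambda(t+bu)\,du-\Lambda(t)\Big]_{t=t_{i_1}}^{t=t_{i_2}}+o(n^{-1/2}).$$
The kernel $K^*$ has mass one and vanishing first and second moments, and $\Lambda$ is Hölder of order $1+\alpha\le3$. So the bracket is $O(b^{1+\alpha})=o(n^{-1/2})$.

*Remainder at regular points.* By (6), the means contribute $O(\sqrt n(\eta+a^2+b^{1+\alpha}))=o(1)$. By (8) and (5), the centered terms contribute
$$O_{\mathbb P}\big(\sqrt m(\sqrt{\eta a}+a^2+ba)\big)=O_{\mathbb P}(\sqrt a\log^2n)+o_{\mathbb P}(1).$$
This is $o_{\mathbb P}(1)$, because $a$ decays polynomially in $n$. ∎

### Proof of Proposition 3

Let $\mathbb B$ be a standard Brownian motion and $\mathbb M=\sup_{[0,1]}|\mathbb B|$. The classical series for the law of $\mathbb M$ show that it has all positive and negative moments. They also show that it has a continuous density $f$ with $(1+x)f(x)$ bounded. In particular,
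$$\mathbb P\Big(\sup_{[0,u]}|\mathbb B|>\sup_{[u,1]}|\mathbb B|\Big)\le\mathbb P(\mathbb M>u^{-1/4})+\mathbb P(\mathbb M\le u^{1/4})\le Cu.\tag{18}$$
By scaling, take $\bar\lambda=1$. We may assume that $x>0$ and that $\delta=\sup_t|\hat V-V|_\infty$ is positive and smaller than a suitable constant.

*Step 1: one clock per coordinate.* Let $\sigma_k^2=V_{kk}(1)$, and let $\tau_k(u)$ be the first $t$ with $V_{kk}(t)=u\sigma_k^2$. Define $\hat\sigma_k$ and $\hat\tau_k$ in the same way from $\hat V$. For $u\in[0,1]$ put
$$\mathcal X_k(u)=U_k(\tau_k(u)),\qquad\hat{\mathcal X}_k(u)=(\sigma_k/\hat\sigma_k)\,\hat U_k(\hat\tau_k(u)).$$
Both processes have the law of $\sigma_k\mathbb B$. The time changes preserve the supremum of each coordinate. Since $xf(x)$ is bounded, the factors $\sigma_k/\hat\sigma_k=1+O(\delta)$ change the probability of interest by $O(\delta)$.

We have $|\tau_k-\hat\tau_k|\le2\delta/\lambda$, and $V$ is Lipschitz. So the covariances of $\mathcal X$ and $\hat{\mathcal X}$ agree within each coordinate and differ by $O(\delta)$ between coordinates.

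Let $k\ne l$. From $V(t)\succeq\lambda tI$ and $V_{kk}(t),V_{ll}(t)\le t$ we get $|V_{kl}(t)|\le(1-\lambda)\sqrt{V_{kk}(t)V_{ll}(t)}$. Hence $\mathcal X_k(u)$ and $\mathcal X_l(u')$ have absolute correlation at most $1-\lambda$. Put $u_0=C_1\delta\le1/2$ with $C_1$ large. For $u,u'\ge u_0$, the corresponding correlation for $\hat{\mathcal X}$ is at most $1-\lambda/2$ in absolute value.

By (18), restricting to $u\ge u_0$ costs $O(\delta)$. By continuity of paths, it suffices to prove a bound that is uniform over all sufficiently fine dyadic grids in $[u_0,1]$.

*Step 2: interpolation.* Fix such a grid. Let $\mathcal X^z$ be the centered Gaussian vector, indexed by $j=(k,u)$, with covariance
$$\Gamma=z\operatorname{Cov}(\mathcal X)+(1-z)\operatorname{Cov}(\hat{\mathcal X}).$$
For $z>0$ the matrix $\Gamma$ is nonsingular, because $V'\succeq\lambda I$. Let $\varphi$ be the density of $\mathcal X^z$.

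For two indices $j\ne j'$ and signs $\omega,\omega'$, consider the face
$$E=\{\pi:|\pi|_\infty\le x,\ \pi_j=\omega x,\ \pi_{j'}=\omega'x\}.$$
Let $\mathfrak E$ be the collection of faces for which $j=(k,u)$ and $j'=(l,u')$ have $k\ne l$. Only the corresponding entries of $\Gamma$ depend on $z$. Integrating Plackett's (1954) identity $\partial\varphi/\partial\Gamma_{jj'}=\partial_j\partial_{j'}\varphi$ over the cube gives
$$\Big|\frac d{dz}\mathbb P(|\mathcal X^z|_\infty\le x)\Big|\le C\delta\sum_{E\in\mathfrak E}\int_E\varphi.\tag{19}$$

*Step 3: the sum over faces.* Put $y_0=\min(x,1/x)/4$. For a face $E$, let $\mathcal R_E$ be the set of points $\pi+\Gamma y$, where $\pi\in E$, the vector $y$ is supported on $\{j,j'\}$, and $\omega y_j,\omega'y_{j'}\in(0,y_0]$.

These sets are disjoint. Indeed, $y$ is an outer normal of the cube at $\pi$. So $\pi+\Gamma y=\pi'+\Gamma y'$ implies
$$0\le(y-y')^\top(\pi-\pi')=-(y-y')^\top\Gamma(y-y'),$$
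and hence $y=y'$ and $\pi=\pi'$.

The Jacobian of $(\pi,y)\mapsto\pi+\Gamma y$ is the determinant of the $2\times2$ block of $\Gamma$ at $j,j'$. By Step 1 it is at least $\lambda^3uu'/2$. All entries of $\Gamma$ lie in $[-1,1]$, so
$$\varphi(\pi+\Gamma y)=\varphi(\pi)\exp(-\pi^\top y-y^\top\Gamma y/2)\ge\varphi(\pi)/e.$$
It follows that
$$\int_E\varphi\le\frac{C}{y_0^2\,uu'}\,\mathbb P(\mathcal X^z\in\mathcal R_E).$$

Let $N=\max_{k,u}|\mathcal X^z_{(k,u)}|/u^{1/4}$. Each coordinate is a sampled Brownian motion, so $\mathbb EN^{16}\le C$. On $\{\mathcal X^z\in\mathcal R_E\}$ we have $|\mathcal X^z|_\infty\le2x$ and $|\mathcal X^z_j|,|\mathcal X^z_{j'}|\ge x/2$. The latter gives $1/(uu')\le(2N/x)^8$. By disjointness and the Cauchy–Schwarz inequality,
$$\sum_{E\in\mathfrak E}\int_E\varphi\le Cy_0^{-2}x^{-8}\,\mathbb P(|\mathcal X^z|_\infty\le2x)^{1/2}.$$

This is bounded for $x\ge1$. For $x<1$, consider one coordinate at twenty fixed dyadic points of $[1/2,1]$. Their joint density is bounded, so the last probability is at most $Cx^{20}$, and the sum is again bounded. Integrating (19) over $z\in(0,1]$ completes the proof, since the probability is continuous at $z=0$. ∎

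### Proof of Theorem 2

*(i)* Condition on the data. Set $D_i=0$ for $i\notin\mathcal I$, and realize $\Phi_j$ as $\hat U(t_j)$, where $\hat U(t)=\int_0^tD_{\lceil nu\rceil}\,d\mathbb B(u)$. Then $\sup_t|\hat V-V|_\infty\le\Delta+Cc_n$. By Proposition 3, the distribution function of $\sup_t|\hat U(t)|_\infty$ is uniformly within $C(\Delta+c_n)$ of $F$.

Outside an event of conditional probability $1/n$, this supremum exceeds $\max_{j\in\mathcal I}|\Phi_j|_\infty$ by at most $C\max_i|D_i|\sqrt{\log n/n}$. Also $F$ is Lipschitz, because each $\sup_t|U_k(t)|$ has a bounded density. This proves (i) with $F$ in place of $F_n$.

Apply the same argument to $U(\cdot\wedge t_{n-i_0})$, using (18) to discard $[0,t_{i_0}]$. It gives
$$\sup_x|F_n(x)-F(x)|\le C\big(c_n+\sqrt{\log n/n}\big),\tag{20}$$
which completes (i).

*(ii)* Apply Proposition 2 with $b=c=c_n$ and with $c/\sqrt2$. Let $m=nc$. Since $mc^{2\alpha}\to0$, we have $a\le2m^{-1/2}$. With probability tending to one, $\max_{i\in\mathcal I}|D_i-\tilde D_i|\le C\sqrt m\,\eta$, where
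$$\tilde D_i=\sqrt{m/\mu}\,\mathbf C(Y_i+B_i+R_i),\qquad Y_i=\frac1m\sum_k\tilde K\Big(\frac{k-i}m\Big)X_k.$$
Here $R_i$ is a fixed linear combination of six remainders. The deterministic term $B_i=O(c^\alpha)$ includes the second difference of $\beta$.

The $\tilde D_i$ are $O(m)$-dependent and bounded in $\mathcal L^4$. Replacing $D_i$ by $\tilde D_i$ therefore changes $\Delta$ by $O_{\mathbb P}(\sqrt m\,\eta)$. By (8), replacing $\tilde D_i\tilde D_i^\top$ by its mean changes it by a further $O_{\mathbb P}(\sqrt c)$.

For all but $O(m)$ indices $i$, all six points are regular. For these indices, $\mathbb EY_i=0$, (5) and (6) give
$$\begin{aligned}\Big|\mathbb E\tilde D_i\tilde D_i^\top-\frac m\mu\mathbf C\,\mathbb E(Y_iY_i^\top)\mathbf C^\top\Big|&\le Cm\big(|B_i|^2+\|R_i\|_2^2+|\mathbb ER_iY_i^\top|\big)\\&\le C\big(nc^{1+2\alpha}+\sqrt m\,\eta+c\big).\end{aligned}$$
The other indices contribute $O(c)$ to $\Delta$.

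Since $\tilde K$ is Lipschitz, (7) gives
$$m\,\mathbb EY_iY_i^\top=\frac1m\sum_k\tilde K\Big(\frac{k-i}m\Big)^2\Upsilon_k+O(1/m).$$
The weights $(\mu m)^{-1}\sum_{i=i_0}^j\tilde K((k-i)/m)^2$ are bounded. They equal $1\{k\le j\}+O(1/m)$ for all but $O(m)$ values of $k$. By Lemma 3, uniformly in $j\in\mathcal I$,
$$\frac m{n\mu}\sum_{i=i_0}^j\mathbf C\,\mathbb E(Y_iY_i^\top)\mathbf C^\top=V(t_j)+O\big(c+1/m+n^{-1/4}\log^{5/4}n\big).$$

Now $\sqrt m\,\eta=\log^4n/\sqrt{nc}$ and $\sqrt c+\sqrt m\,\eta\ge2n^{-1/4}\log^2n$. This proves the bound on $\Delta$. Finally, the fourth moments give $\max_i|D_i|=O_{\mathbb P}(n^{1/4})$, so part (i) yields the bound on $\mathcal K_n$. ∎

**Remark 3.** Condition (B6) enters only through (6). Without it, one may use (5) and the Cauchy–Schwarz inequality instead. Theorem 2(ii) then holds with the middle term of its bound replaced by its square root, which is still $O(\sqrt{c_n})$ in the bandwidth range of LZ. Theorem 1 holds under the extra condition $a\log^4n/b_n\to0$. For $\alpha=2$ this amounts to $nb_n^3/\log^8n\to\infty$.

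### Proof of Theorem 3

*Step 1: a second-order expansion.* In model (3), $\mathbb Ee_i=0$ and $\sigma^2:=\mathbb Ee_i^2=1/6$. For $|v|\le1/2$,
$$\psi(e_i-v)=e_i-v+(v-1-e_i)_+,\qquad h(t,v)=-v+v_+^2/6.$$
So (B1)–(B6) hold with $\Sigma=1$ and $\Upsilon=\sigma^2$. Moreover $\xi_i$ is Lipschitz, $|\xi_i(v)|\le|v|$ and $\mathbb E\xi_i(v)^2\le|v|^3$.

Let $b$ be admissible with $nb^5\to0$, so that $b^2=o(m^{-1/2})$. Put $a_1=\sqrt{\log n/m}$. The bounds in this step hold simultaneously on $\mathcal T_n\cap[b,1-b]$, with probability tending to one.

Hoeffding's inequality, (14) and Step 4 of the proof of Proposition 2 give $|Z|+|\hat\theta|\le Ca_1$. Bernstein's inequality on an $n^{-2}$-net gives $\sup_{|\theta|\le Ca_1}|\nu(\theta)|\le C'a_1^{5/2}=o(1/m)$. Since $\psi$ is continuous, $S(\hat\theta)=0$. With $\bar\theta=J^{-1}(Z+\bar d)$, this reads
$$\hat\theta=\bar\theta+\frac1{6m}J^{-1}\sum k_iA_i^\top(A_i\hat\theta-d_i)_+^2+o(1/m).$$
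Thus $\hat\theta-\bar\theta=O(a_1^2)$. Replacing $\hat\theta$ by $\bar\theta$ in the middle term costs $O(a_1^3)=o(1/m)$. Let $Q_b(t)$ be the first coordinate of that term after the replacement. Since $J=\operatorname{diag}(1,\mu_2)+O(1/m)$,
$$\hat\beta_b(t)-\beta(t)=Y_b(t)+\mu_2b^2+Q_b(t)+o(1/m).\tag{21}$$

*Step 2: limits.* Consider the fit with bandwidth $\varrho b$ at $t_i+\iota b$, where $\varrho\in\{1,2^{-1/2}\}$, $\iota\in\{-1,0,1\}$ and $2b\le t_i\le1-2b$. The joint law of the six vectors $\bar\theta$ does not depend on $i$. Let $\mathbb B$ now be two-sided, and write $z'=(z-\iota)/\varrho$. By the central limit theorem, $\sqrt m\,\bar\theta\Rightarrow(G_0,G_1)$, where
$$G_0=\frac\sigma\varrho\int K(z')\,d\mathbb B(z),\qquad G_1=\frac\sigma{\varrho\mu_2}\int z'K(z')\,d\mathbb B(z).$$
Consequently,
$$mQ_{\varrho b}(t_i+\iota b)\Rightarrow\mathcal Q=\frac16\int K(u)(G_0+uG_1)_+^2\,du.$$
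The convergence is joint with $\sqrt m\,Y_i\Rightarrow\mathcal Y=\sigma\int\tilde K\,d\mathbb B$. All moments converge, because the errors are bounded. The variables $G_0$ and $G_1$ are independent, with variances proportional to $1/\varrho$. Thus $\mathbb E\mathcal Q=\kappa_0/\varrho$ for some $\kappa_0>0$.

*Step 3: proof of (ii).* The jackknife cancels the term $\mu_2b^2$ in (21). By (8), the increment of $\sqrt n(\check\Lambda-\Lambda)$ over $[1/4,3/4]$ equals
$$\frac1{\sqrt n}\sum_{n/4<i\le3n/4}Y^*(t_i)+\frac{(2\sqrt2-1)\kappa_0+o_{\mathbb P}(1)}{\sqrt{nb_n^2}}+o_{\mathbb P}(1).$$
The first term converges in law to $U(3/4)-U(1/4)$, as in the proof of Theorem 1. The second exceeds a positive constant with probability tending to one. This proves (ii).

*Step 4: the sign of the covariance bias.* Take $b=c=c_n$. By (21),
$$D_i=\sqrt{m/\mu}\,\{Y_i+2c^2+Q_i+o(1/m)\},$$
where $Q_i$ is the second difference of $2Q_{c/\sqrt2}-Q_c$. We show that $m^{3/2}\,\mathbb EY_iQ_i\to\kappa_1>0$.

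Gaussian integration by parts gives
$$\mathbb E\,\mathcal Y(G_0+uG_1)_+^2=2\operatorname{Cov}(\mathcal Y,G_0+uG_1)\,\mathbb E(G_0+uG_1)_+.$$
The last factor is even in $u$ and proportional to $\varrho^{-1/2}$. Hence $\mathbb E\mathcal Y\mathcal Q=\kappa'\varrho^{-1/2}\operatorname{Cov}(\mathcal Y,G_0)$, where $\kappa'>0$ does not depend on $\varrho$ or $\iota$.

Let $K_1$ and $K_2$ be the second differences, with step one, of $\sqrt2K(\sqrt2\,\cdot)$ and of $K$. Then $\tilde K=2K_1-K_2$. With inner products and norms in $L^2(\mathbb R)$,
$$\frac{\kappa_1}{\kappa'\sigma^2}=\langle2K_1-K_2,\,2^{5/4}K_1-K_2\rangle\ge\mu+(2^{5/4}-2)\|K_1\|\big(2\|K_1\|-\|K_2\|\big).$$

Let $\phi\ge0$ be even and supported in $[-1,1]$. Its second difference has squared norm $6\|\phi\|^2-8\langle\phi,\phi(\cdot-1)\rangle$. The inner product lies in $[0,\|\phi\|^2/2]$ by the Cauchy–Schwarz inequality. Therefore
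$$4\|K_1\|^2\ge8\sqrt2\,\|K\|^2>6\|K\|^2\ge\|K_2\|^2,$$
and so $\kappa_1>0$.

*Step 5: proof of (i).* Let $\hat\sigma^2=n^{-1}\sum_{i\in\mathcal I}D_i^2$ and $\delta_n=\sqrt c+m^{-1/2}+nc^5$. Expand the square. Apply (8) to the sums of $Y_i$ and $Y_iQ_i$, and use $m\,\mathbb EY_i^2=\mu\sigma^2+O(1/m)$ and $\|Q_i\|_4\le C/m$. This gives
$$\hat\sigma^2-\sigma^2=\sqrt c\,\zeta_n+\frac{2\kappa_1}{\mu\sqrt m}+\frac4\mu nc^5+o_{\mathbb P}(\delta_n),\qquad\sqrt c\,\zeta_n=\frac m{n\mu}\sum_{i\in\mathcal I}(Y_i^2-\mathbb EY_i^2).$$

By (8), $\mathbb E\zeta_n^4\le C$. Also $\sqrt c\,\zeta_n$ is a centered quadratic form in the $e_k$. For a small fixed $\epsilon'>0$, its $(k,l)$ coefficient is at least $1/(2n)$ whenever $n/4\le k\le3n/4$ and $|k-l|\le\epsilon'm$. The diagonal and off-diagonal parts are uncorrelated, so $\mathbb E\zeta_n^2$ is bounded away from zero.

By Hölder's inequality, $\mathbb E(\zeta_n)_+=\mathbb E|\zeta_n|/2$ is then bounded away from zero. The Paley–Zygmund inequality gives $\mathbb P(\zeta_n\ge\kappa_2)\ge\kappa_2$ for some $\kappa_2>0$. Both deterministic terms in the expansion are positive. Hence, for some $\kappa_3>0$,
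$$\liminf_n\mathbb P(\hat\sigma^2-\sigma^2\ge\kappa_3\delta_n)>0.$$

Here $s=1$, so $\sup_t|U(t)|$ has the law of $\sigma\mathbb M$, and $\sup_t|\hat U(t)|$ has the conditional law of $\hat\sigma\mathbb M$. We have $\hat\sigma\to\sigma$ in probability, and the density of $\mathbb M$ is continuous and positive somewhere. The Kolmogorov distance between these two laws is therefore at least $|\hat\sigma^2-\sigma^2|/C$, with probability tending to one.

Finally, $\max_i|D_i|=O_{\mathbb P}(\sqrt{\log n})$ by Step 1. By (20) and the discretization bound preceding it, this distance differs from $\mathcal K_n$ by $O_{\mathbb P}(c+\log n/\sqrt n)=o_{\mathbb P}(\delta_n)$. This proves (i). The last assertion there follows from $\sqrt c+(nc)^{-1/2}\ge2n^{-1/4}$. ∎

### Proof of Proposition 1

Let $T_n=\sqrt n\sup_t|\check\Lambda_{\mathbf C}(t)-\Lambda_{\mathbf C}(t)|_\infty$. Since $F$ is continuous, Theorem 1 shows that $F(T_n)$ is asymptotically uniform on $[0,1]$. Theorem 2 shows that $F(\hat q)\to1-\gamma$ in probability. Thus $\mathbb P(T_n\le\hat q)\to1-\gamma$.

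Under $H_0$, rejection implies $T_n>\hat q$, and the two events coincide for a singleton. The power statement follows from the triangle inequality, because $T_n$ and $\hat q$ are $O_{\mathbb P}(1)$. ∎

## References

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Fang, X., Koike, Y., Liu, S.-H. and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. *J. Econometrics* 218.

*High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap* (2026). arXiv:2612.39623.

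Liu, M. and Zhou, Z. (2023). Self-convolved bootstrap for M-regression under complex temporal dynamics. arXiv:2310.11724.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *J. Amer. Statist. Assoc.* 118.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807. Springer.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Ann. Statist.* 47.

Wu, W. and Zhou, Z. (2017). Nonparametric inference for time-varying coefficient quantile regression. *J. Bus. Econom. Statist.* 35.

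Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.

Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. *J. Amer. Statist. Assoc.* 108.
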